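# Subsampling Makes Graph Attacks Local: Polynomial Bounds and a Cube-Root Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Sampling induced subgraphs lowers the cost of graph learning, but its guarantees usually concern clean inputs. We study what sampling does to an adversary who sees the entire graph and may edit a given fraction of its vertex pairs. For every latent-position model, we prove that a random $m$-vertex subgraph of the attacked $N$-vertex graph is close in total variation to one produced by a randomly chosen *local* attack with the same budget. It suffices that $N$ exceed a fixed polynomial in $m$ and the inverse accuracy. A local attack is chosen before the data are drawn and acts on pairs independently, given variables attached to their endpoints. The theorem needs no smoothness, and it extends to hypergraphs of bounded order and to finitely many kinds of feature edits.

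For graphs with independent edges, we also compare with attacks that know all vertices but commit before seeing the edges. With a vanishing increase in budget, these attacks reproduce every adaptive attack when $m=o(N^{1/3})$, and they can fail when $m/N^{1/3}\to\infty$.

As a consequence, on an arbitrary graph, the worst-case average of any bounded $m$-vertex score can be estimated by attacking one induced subgraph of size polynomial in $m$. This gives a polynomial reduction from tolerant testing to testing for dense graphs and hypergraphs of fixed order.

## 1 Introduction

The cost of processing large graphs has made subsampling a standard part of graph learning. Robustness adds to that cost, because evaluating a model against an adversary requires an optimization over modified copies of each input. It is therefore natural to ask whether robustness can also be studied on subsamples.

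SMaRS-GNN (Anonymous, 2026) brings these concerns together. It trains a multi-order graph neural network on uniformly sampled induced subgraphs and reports accuracy under both random and optimized perturbations. Its theory treats the two concerns separately. One set of bounds compares a clean graph with its subgraph, and another controls feature perturbations of a fixed graph. What happens to an *attack* under subsampling is left open. Three difficulties arise:

1. An adversary can coordinate its edits across the whole graph. Even when the clean graph follows a simple model, the attacked graph need not.
2. An attack optimized on a subgraph can overfit that subgraph. The best attacks on different subgraphs may be incompatible, so they need not come from any one attack on the full graph.
3. The usual way to extend such a solution from a sample is a regularity partition. For general scores, the resulting sample sizes are doubly exponential or worse.

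We address these difficulties by showing that, on a polynomially smaller sample, every attack is close to a local rule chosen independently of the data. The rule can then be applied to a graph of any size. The paper makes three contributions.

- We prove this localization theorem for all latent models of bounded order, with finitely many edit actions and budgets on the fraction of edited sets (Theorem 3.1). For edge attacks on graphs, $N=O(m^9)$ suffices at fixed accuracy and fixed budget slack, and no exponent below 3 does.
- For graphs with independent edges, we show that $N^{1/3}$ is the sharp view size up to which an attacker gains nothing by seeing the realized edges, allowing a vanishing increase in budget (Theorem 3.2).
- For any bounded $m$-vertex score, we transfer the worst-case value from a polynomial-size subgraph to an arbitrary full graph, with no degree, gap, or margin condition (Theorem 3.3). This yields a transfer bound for adversarial training and polynomial reductions in dense property testing.

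**Relation to prior work.** For independent observations, Blanc et al. (2022) asked whether subsampling makes adaptive and oblivious adversaries equivalent. Blanc & Valiant (2024) proved that it does, with polynomial overhead and for more general costs than ours. Their theorem is the closest precedent. It does not cover graphs, where sampled edges share vertices and latent variables.

Like them, we use *pinning*: conditioning on a few coordinates to reduce dependence (Montanari, 2008; Raghavendra & Tan, 2012). The use of random anchor vertices comes from the theory of exchangeable arrays (Aldous, 1981; Hoover, 1979) and from Tao (2007). Our local rules resemble the repair rules of Austin & Tao (2010). The additional step here is a recursion that removes one order of dependence at a time, keeps the law of the clean data exact, and pays only for the logarithm of each alphabet.

Polynomial sampling theorems are known for dense optimization problems with one variable per *vertex* (Goldreich et al., 1998; Alon et al., 2003; Aaronson et al., 2014). Edge attacks have one variable per *pair*, as do the following testing problems.

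- Fischer & Newman (2007) proved that testable graph properties are tolerantly testable, with tower-type overhead. The best general bound we know is doubly exponential (Gishboliner et al., 2023). Joos et al. (2017) treated hypergraphs using hypergraph regularity.
- Lovász & Vesztergombi (2013) proved that properties with testable edge-coloring certificates are testable. Gishboliner & Shapira (2014) gave a tower-type bound, and Karpinski & Markó (2014) a triply exponential one.

Corollary 4.2 makes both overheads polynomial.

## 2 Attacks on Subsampled Networks

Throughout, $C$ is an absolute constant, $C_r$ depends only on $r$, and logarithms are natural. Distances between probability laws are in total variation.

### 2.1 Networks, actions, and scores

A *network of order $r$* attaches an observation to every nonempty set of at most $r$ vertices. For $r=2$, the observations can be node features and edge indicators.

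An *action array* $Y$ assigns to each such set $e$ an action $Y_e\in\{0,\dots,q-1\}$, where $q\ge2$. Action $0$ leaves the observation unchanged. Each other action applies a prescribed measurable map to it, and we then call $e$ *active*. We write $b=\log(q+1)$.

The array has *budget* $\epsilon=(\epsilon_1,\dots,\epsilon_r)\in[0,1]^r$ if at most an $\epsilon_s$ fraction of the $s$-sets are active, for every $s$. The budget $\epsilon+\delta$ raises each nonzero coordinate by $\delta$, capped at 1. An *edge attack* has $r=q=2$ and $\epsilon_1=0$, and it flips the active pairs. In that case we write $\epsilon$ for $\epsilon_2$.

A *view* records the clean observations and the actions on a uniformly random list of $m$ distinct vertices. A *score* is any measurable function $f$ from views to $[0,1]$. Let $F(G,Y)$ be its average over the views of $(G,Y)$, and define the worst-case value

$$\Psi_\epsilon(G)=\max\{F(G,Y): Y\text{ has budget }\epsilon\}.\tag{1}$$

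For example, run SMaRS-GNN on $R$ disjoint attacked subgraphs of a fixed size $m_0$, average the class probabilities, and apply a loss with values in $[0,1]$. This is a score with $m=Rm_0$, whatever the spectral gaps or the sign convention for singular pooling.

### 2.2 Adaptive and local attacks

A *latent model* has independent variables $\xi_d$, one for each nonempty $d\subseteq[N]$ with $|d|\le r$. They take values in standard Borel spaces, and their laws depend only on $|d|$. The observation on $e$ is a symmetric function of $(\xi_d)_{d\subseteq e}$, where symmetric means invariant under relabeling $e$. The main example is

$$X_i=X(\xi_i),\qquad A_{ij}=\mathbf 1\{\xi_{ij}\le W(\xi_i,\xi_j)\},\tag{2}$$

with $\xi_{ij}$ uniform on $[0,1]$. It includes block models and random dot product graphs. In a latent model, views also record the latent variables.

An *adaptive attack* with budget $\epsilon$ is a random action array that may depend arbitrarily on all of $\xi$ and has budget $\epsilon$ almost surely.

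A *local attack* has the form

$$Y_e=\phi_{|e|}\big((\xi_d,\omega_d)_{\emptyset\ne d\subseteq e}\big),\tag{3}$$

where the $\phi_s$ are fixed symmetric measurable functions and the $\omega_d$ are fresh independent uniform variables. It has budget $\epsilon$ if $\mathbb P(Y_e\ne0)\le\epsilon_{|e|}$. A *mixture* of local attacks chooses the functions $\phi_s$ at random, independently of the data.

A local edge attack on (2) produces another graph of the form (2). Its latent positions are $(\xi_i,\omega_i)$, and its kernel $W'$ satisfies $\mathbb E|W'-W|\le\epsilon$. It is thus a perturbation of the model, fixed before the graph is drawn.

### 2.3 Constructing the local attack

Algorithm 1 outlines the construction for graphs. Appendix A.2 specifies the conditional laws and the sizes of the anchor sets.

> **Algorithm 1** Localizing an adaptive attack: overview
>
> 1. Simulate a private copy of the model and run the adaptive attack on it.
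> 2. Choose disjoint anchor sets $T_2,T_1,T_0$ in that copy. Keep their latent variables and some of their actions as a shared seed.
> 3. For each real vertex, independently draw fictitious latent variables linking it to the anchors. Then draw its own action, and fictitious actions on its pairs with $T_2$, from their conditional law.
> 4. For each real pair $\{i,j\}$, independently draw its action from its conditional law given everything else on $T_2\cup\{i,j\}$.

The set $T_2$ makes the actions on pairs nearly independent. The set $T_1$ does the same for the information attached to vertices. The set $T_0$ makes the seed nearly independent of the real data.

## 3 Theoretical Results

Sections 3.1 and 3.2 concern random networks, and Section 3.3 concerns an arbitrary fixed network. The proofs are in Appendix A.

### 3.1 Adaptive attacks become local

**Theorem 3.1 (Localization).** *Let $m\ge2r$ and $0<\gamma,\delta<1$.*

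*(a) Suppose $N\ge(mb/\gamma)^{C_r}$. In every latent model of order $r$, the view of every adaptive attack with budget $\epsilon$ is within $\gamma$ of the view of a mixture of local attacks, each with budget $\epsilon$. Conversely, the view of every such mixture is within $\gamma$ of the view of an adaptive attack with budget $\epsilon$.*

*(b) For $r=2$, the first assertion holds with local attacks of budget $\epsilon+\delta$ whenever*

$$N\ge C\,m^9b^4\gamma^{-8}\delta^{-16}.\tag{4}$$

*(c) The exponent 9 cannot be replaced by a number below 3. Fix $0<\epsilon\le1/100$, and let $N\to\infty$ with $m\le N$ and $m^3/N\to\infty$. There are latent models, depending on $N$, and adaptive edge attacks with budget $\epsilon$ whose views are eventually at distance at least $1/5$ from that of every mixture of local edge attacks with budget $1/4$.*

One mixture serves all scores at once. Under (a), a classifier that reads one view, and has error at most $a$ against each local attack with budget $\epsilon$, has error at most $a+\gamma$ against every adaptive attack with that budget.

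**Remark.** Resampling vertices from the attacked graph also gives a mixture of simple models, but its components depend on the clean data. They cannot be used to attack a fresh graph. The rule in Theorem 3.1 is independent of the data, and its joint law with those data is controlled.

### 3.2 A cube-root threshold for independent edges

Now condition on all latent positions and features. Let $A$ have independent edges with arbitrary means $p\in[0,1]^M$, where $M=\binom N2$. The learner receives the *labeled view* $(S,A'[S])$, where $A'$ is the attacked graph and $S$ is a uniform $m$-set. It therefore also knows any fixed node features.

An *edge-oblivious attack* with budget $\epsilon$ chooses $B\in[0,1]^M$ with $\|B-p\|_1\le\epsilon M$, possibly at random but independently of $A$. It then flips pairs independently so that the attacked edges have means $B$. This takes $\|B-p\|_1$ flips in expectation.

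**Theorem 3.2 (Cube-root threshold).**

*(a) Let $2\le m\le N$ and $0<\delta\le1$. For every $p$ and every adaptive edge attack with budget $\epsilon$, some edge-oblivious attack with budget $\epsilon+\delta$ has a labeled view within distance*

$$\frac4\delta\sqrt{\frac{m^3}{N}}.\tag{5}$$

*(b) Fix $0<\epsilon\le1/5$ and $p\equiv1/2$. Let $N\to\infty$ with $m\le N$ and $m^3/N\to\infty$. Some adaptive edge attack with budget $\epsilon$ has a labeled view at distance $1-o(1)$ from that of every edge-oblivious attack with budget $1.2\,\epsilon$.*

When $m=o(N^{1/3})$, the choice $\delta=(m^3/N)^{1/4}$ makes both the extra budget and the distance vanish. Above that scale, the learner can detect edits coordinated on triangles.

### 3.3 From subgraph robustness to full-graph robustness

**Theorem 3.3 (Transfer of worst-case values).** *Let $G$ be any network of order $r$ on $n$ vertices, and let $f$ be any score on $m\ge2r$ vertices. Let $S$ be a uniform set of $N\le n$ vertices, and let $0<\gamma,\delta<1$.*

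*(a) If $N\ge(mb/\gamma)^{C_r}$, then for every budget $\epsilon$,*

$$\mathbb E\,\big|\Psi_\epsilon(G[S])-\Psi_\epsilon(G)\big|\le\gamma.\tag{6}$$

*(b) If $r=2$ and (4) holds, then for every budget $\epsilon$,*

$$\Psi_\epsilon(G)-\gamma\le\mathbb E\,\Psi_\epsilon(G[S])\le\Psi_{\epsilon+\delta}(G)+\gamma.\tag{7}$$

The attack defining $\Psi_\epsilon(G[S])$ is chosen after $S$ is revealed. The theorem says that this extra freedom has little value once $N$ is polynomial in $m$, however large $G$ is.

## 4 Applications

### 4.1 Adversarial training on subgraphs

Let $(G,y)$ be a random labeled network with at least $N$ vertices. For each parameter $\theta$, let the loss be a score $f_{\theta,y}$. Write $R_f(\theta)$ and $R_s(\theta)$ for the expected worst-case loss (1) on $G$ and on $G[S]$, respectively.

**Corollary 4.1 (Robust risk transfer).** *Suppose $m\ge2r$ and $N\ge(mb/\gamma)^{C_r}$.*

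*(a) For every parameter class and every $\widehat\theta$ in it,*

$$R_f(\widehat\theta)-\inf_\theta R_f(\theta)\le R_s(\widehat\theta)-\inf_\theta R_s(\theta)+2\gamma.$$

*(b) Let $L$ be an isomorphism-invariant full-graph loss with values in $[0,1]$. Suppose that, on every network with at least $m$ vertices, $L$ is within $\kappa$ of its average over the induced $m$-vertex subnetworks. Then its maxima over attacks with budget $\epsilon$ on $G$ and on $G[S]$ differ by at most $\gamma+2\kappa$ in expected absolute value.*

*Proof.* By (6), $|R_f(\theta)-R_s(\theta)|\le\gamma$ for each $\theta$, which gives (a). For (b), let $f$ be the value of $L$ on the attacked view. Each of the two maxima is within $\kappa$ of the corresponding $\Psi_\epsilon$. Apply (6). □

Part (b) turns a subsampling guarantee that holds for all inputs into a guarantee for worst-case losses.

### 4.2 Testing and tolerant testing

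Let $\mathcal P$ be a property of $r$-uniform hypergraphs on $n$ vertices. Distance is the fraction of $r$-sets that must be changed.

A *$\delta$-test on $m$ vertices* sees a uniform induced subhypergraph of that size. It accepts with probability at least $2/3$ on $\mathcal P$, and at most $1/3$ at distance at least $\delta$ from $\mathcal P$. It may depend on $n$. Every graph property tester with $Q$ queries gives such a test with $m=O(Q)$ (Goldreich & Trevisan, 2003). Tests for colorings of the $r$-sets are defined in the same way.

**Corollary 4.2 (Polynomial overhead).** *Let $m\ge2r$.*

*(a) Suppose $\mathcal P$ has a $\delta$-test on $m$ vertices. For every $\alpha$, a sample of $m^{C_r}$ vertices distinguishes distance at most $\alpha$ from distance at least $\alpha+\delta$, with probability at least $2/3$. For graphs, $O(m^9\delta^{-16})$ vertices distinguish distance at most $\alpha$ from distance at least $\alpha+2\delta$.*

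*(b) Suppose a property $\mathcal Q$ of $q$-colorings has a $\delta$-test on $m$ vertices. Let $\mathcal P$ consist of the hypergraphs obtained from members of $\mathcal Q$ by keeping a fixed nonempty proper set of colors. Then $\mathcal P$ has a $\delta$-test on at most $(mb)^{C_r}$ vertices.*

*Proof.* If $n$ is below the stated sample size, read the whole input.

For (a), let actions flip $r$-sets with budget $\alpha$, and let $f$ be the test's acceptance probability on the attacked view. Then $\Psi_\alpha(G)\ge2/3$ at distance at most $\alpha$, and $\Psi_\alpha(G)\le1/3$ at distance at least $\alpha+\delta$. Accept when $\Psi_\alpha(G[S])>1/2$. By (6) with $\gamma=1/20$ and Markov's inequality, the error probability is at most $3/10$. For graphs, use (7) with $\gamma=1/20$ and average over a constant number of independent samples.

For (b), take $\epsilon_r=1$, and let the actions on each $r$-set range over the colors compatible with its presence or absence in $G$. Let $f$ be the acceptance probability on the resulting colored view. If $G\in\mathcal P$, some compatible coloring lies in $\mathcal Q$. If $G$ is $\delta$-far from $\mathcal P$, every compatible coloring is $\delta$-far from $\mathcal Q$. Conclude as in (a). □

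## 5 Discussion

With finitely many actions and bounded order, an adaptive attack seen through a polynomially smaller sample behaves like a perturbation of the model. For the same reason, the worst-case value of a subgraph-based score can be measured on a subgraph.

These results have limits. They bound sample sizes and do not give an efficient way to compute (1). Budgets are fractions of all vertex sets, and the views are small, so the theorems say little about bounded-degree graphs. Continuous feature perturbations are not covered. The constant sampling ratios used in the SMaRS-GNN experiments lie above the threshold of Theorem 3.2, where no general equivalence holds.

The best exponent in (4) lies between 3 and 9. Determining it, and the growth of $C_r$, remains open.

## A Full Results and Proofs

### A.1 Setting and scope

We use the chain rule for entropy, the fact that conditioning reduces entropy, and Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. Entropies are taken only of finitely valued variables, although the conditioning variables may be continuous.

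An *$s$-system* on a finite set $V$ consists of data $(\xi_d)_{d\subseteq V}$ and labels $(Y_d)_{d\subseteq V,\,|d|\le s}$. The empty set is included in both arrays. We require that:

1. the $\xi_d$ are independent and take values in standard Borel spaces;
2. $Y_d$ lies in a finite alphabet that depends only on $|d|$ and has logarithmic size at most $b_{|d|}$, where $b_{|d|}\ge1$;
3. the joint law is invariant under permutations of $V$.

A $(-1)$-system has no labels. The *$m$-marginal* of a system is the law of all its variables indexed by subsets of a fixed $m$-set.

A system is *local* if $Y_d=\phi_{|d|}((\xi_c,\omega_c)_{c\subseteq d})$ for symmetric measurable functions $\phi_j$ and fresh independent uniform variables $\omega_c$. Here $c=\emptyset$ is allowed. If $\xi_\emptyset$ is constant, conditioning on $\omega_\emptyset$ writes a local system as a mixture of local attacks.

For $T\subseteq V$, define the *pinned system* on $V\setminus T$ by

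$$\xi'_d=(\xi_{d\cup a})_{a\subseteq T},\qquad Y'_d=(Y_{d\cup a})_{a\subseteq T,\ |d|+|a|\le s}\quad\text{for }|d|\le s-1.\tag{8}$$

Different $\xi'_d$ use disjoint collections of the original data, so they are independent. Invariance follows by considering permutations that fix $T$ pointwise. Thus (8) is an $(s-1)$-system. With $t=|T|$, its alphabet bounds can be taken to be

$$b'_j=\sum_{i=0}^{s-j}\binom ti b_{j+i}.\tag{9}$$

### A.2 A general localization theorem

**Lemma A.1 (Removing one order of dependence).** *Let $0\le s\le m$ and $0<\eta<1$, and put $L=2m^{s+1}b_s\eta^{-2}$. For every $s$-system with $|V|\ge L$, there are a set $T$ with $|T|\le L-m$ and a symmetric probability kernel $K$ with the following property.*

*Let $S\subseteq V\setminus T$ have size $m$. Keep the pinned system on $S$, and replace the labels of all $s$-sets $e\subseteq S$ by conditionally independent draws from*

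$$K\big(\,\cdot\mid(\xi'_d)_{d\subseteq e},\ (Y'_d)_{d\subsetneq e}\big).\tag{10}$$

*This changes the joint law by at most $\eta$.*

*Proof.* For $e\subseteq U\subseteq V$ with $|e|=s$ and $|U|=s+t$, define

$$h(t)=H\big(Y_e\mid(\xi_d)_{d\subseteq U},\ (Y_d)_{d\subseteq U,\ d\ne e}\big).$$

By invariance, this depends only on $t$. It is nonincreasing and lies in $[0,b_s]$.

Put $J=\lceil m^sb_s\eta^{-2}\rceil$, so that $Jm\le L$. For $t=0,m,\dots,(J-1)m$, the intervals $[t,t+m-s]$ have disjoint interiors. Hence one of these values satisfies

$$h(t)-h(t+m-s)\le b_s/J.\tag{11}$$

Fix a set $T$ of this size.

Let $\mathcal F_e$ denote the conditioning variables in (10). They are exactly the data and labels on $T\cup e$ other than $Y_e$. Let $K$ be a regular conditional law of $Y_e$ given $\mathcal F_e$, defined everywhere. By invariance, the same kernel serves every $e$, and averaging it over the permutations of $e$ gives a symmetric version. We have $H(Y_e\mid\mathcal F_e)=h(t)$.

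Let $\mathcal F$ denote the pinned system on $S$, and put $\mathbf Y=(Y_e)_{e\in\binom Ss}$. Together, $\mathcal F$ and $\mathbf Y$ are all the data and labels on $T\cup S$. The chain rule gives

$$H(\mathbf Y\mid\mathcal F)\ge\sum_{e\in\binom Ss}H\big(Y_e\mid\mathcal F,(Y_{e'})_{e'\in\binom Ss\setminus\{e\}}\big)=\binom ms h(t+m-s).$$

The divergence of the true law from the resampled law is therefore

$$\mathbb E\log\frac{\mathbb P(\mathbf Y\mid\mathcal F)}{\prod_eK(Y_e\mid\mathcal F_e)}=\binom ms h(t)-H(\mathbf Y\mid\mathcal F)\le\binom ms\frac{b_s}{J}\le\eta^2.$$

Pinsker's inequality completes the proof. The argument includes $s=0$, where $e=\emptyset$ and $K$ conditions only on $\xi'_\emptyset$. □

**Proposition A.2 (Localization without a budget).** *Consider a latent model of order $r$ on $N$ vertices and any random action array with at most $q+1$ actions, depending arbitrarily on the data. Let $m\ge2r$ and $0<\eta<1$. If $N\ge(mb/\eta)^{C_r}$, its view is within $\eta$ of the view of a mixture of local attacks. For $r=2$, it suffices that $N\ge Cm^9b^4\eta^{-8}$.*

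*Proof.* Relabel the data and actions by an independent uniform permutation, and let all previously undefined variables be constant. The result is an $r$-system with $b_j=b$, and its $m$-marginal is the view.

We show by induction on $s$ that an $s$-system on enough vertices has an $m$-marginal within $(s+1)\eta$ of that of a local system with the same data law. The case $s=-1$ is immediate.

For the inductive step, choose $T$ and $K$ by Lemma A.1. By induction, the $m$-marginal of the pinned system $(\xi',Y')$ is within $s\eta$ of that of a local system $(\xi',\widetilde Y')$. Apply the following randomized map to both marginals. Draw the labels of the $s$-sets independently from (10). Read off $\xi_d$, and $Y_d$ for $|d|<s$, as the coordinates $a=\emptyset$ in (8).

The two outputs remain within $s\eta$ of each other. By Lemma A.1, the first is within $\eta$ of the original $m$-marginal.

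The second output is local. Each of its labels $Y_d$ is a symmetric function of the variables $\xi'_c$ and fresh randomness indexed by $c\subseteq d$. The extra coordinates $(\xi_{c\cup a})_{\emptyset\ne a\subseteq T}$ of $\xi'_c$ are independent across $c$ and independent of $(\xi_d)_{d\subseteq V\setminus T}$. Their law depends only on $|c|$. They can therefore be generated, together with the fresh randomness, from one uniform variable $\omega_c$. This completes the induction.

It remains to count vertices. Let $L_s$ be the value of $L$ at the step that removes order $s$. It suffices that $N\ge L_r+\dots+L_0$. If all alphabet bounds before that step are at most $B$, then $L_s\le2m^{s+1}B\eta^{-2}$. By (9), all bounds after it are at most $BL_s^s$. After $r+1$ steps, every $L_s$ is thus bounded by a polynomial in $m$, $b$, and $1/\eta$ that depends only on $r$.

For $r=2$, the first step has $L_2=2m^3b\eta^{-2}$. It leaves vertex labels with bound $bL_2$ and a global label with bound $bL_2^2$. The second step has $L_1=4m^5b^2\eta^{-4}$. It leaves a global label with bound $bL_2^2+bL_1L_2\le2bL_1L_2$. The last step has $L_0=32m^9b^4\eta^{-8}$.

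Replacing $\eta$ by $\eta/(r+1)$ proves both statements. □

### A.3 Preserving the budget

Introduce a dummy action that counts as active but changes nothing. An array on $N$ vertices with budget $\epsilon$ can then be *padded* to have exactly $\lfloor\epsilon_s\binom Ns\rfloor$ active $s$-sets for each $s$. At the end of an argument we turn dummy actions back into action 0. This increases neither budgets nor distances.

**Lemma A.3 (Budgets of mixture components).** *Let $P$ be the view of a random padded array on $N\ge m\ge2r$ vertices. Suppose $P$ is within $\eta\ge(r^2+1)/N$ of the view of a mixture of local attacks. Then $P$ is within*

- *$\eta+m^r\sqrt{2\eta}$ of the view of a mixture whose components all have budget $\epsilon$;*
- *$\eta+2r\eta/\delta^2$ of the view of a mixture whose components all have budget $\epsilon+\delta$.*

*Proof.* For each $s$ with $\epsilon_s=0$, first set all actions of order $s$ to 0. This map fixes $P$, so it does not increase the distance.

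Let $c_s$ be the probability that a given $s$-set is active under a component of the mixture. It is a random variable, since the component is random. For two $s$-sets $e,e'$, put

$$g=(\mathbf 1\{Y_e\ne0\}-\epsilon_s)(\mathbf 1\{Y_{e'}\ne0\}-\epsilon_s).$$

The range of $g$ has length at most 1. If $e,e'$ are independent uniform sets in the padded array, then $\mathbb Eg\le\binom Ns^{-2}\le1/N$. They intersect with probability at most $r^2/N$. Hence $\mathbb E_Pg\le(r^2+1)/N\le\eta$ for two disjoint sets in the view.

Under a local attack, actions on disjoint sets are independent. The mean of $g$ under the mixture is therefore $\mathbb E(c_s-\epsilon_s)^2$, and

$$\mathbb E(c_s-\epsilon_s)^2\le2\eta.\tag{12}$$

Whenever $c_s>\epsilon_s$, cancel each action of order $s$ independently with probability $1-\epsilon_s/c_s$. The new component is local and has budget $\epsilon$. The view changes with probability at most

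$$\sum_{s=1}^r\binom ms\mathbb E(c_s-\epsilon_s)_+\le m^r\sqrt{2\eta}.$$

For the second claim, make this change only in components where $c_s>\epsilon_s+\delta$ for some $s$. By (12), these have total probability at most $2r\eta/\delta^2$. □

**Lemma A.4 (Trimming).** *Let a random action array on $N\ge m\ge2r$ vertices have active fractions $\bar c_s$, with $\mathbb E(\bar c_s-\epsilon_s)_+\le2r/\sqrt N$ for all $s$. Actions can be canceled so that it has budget $\epsilon$, while the view changes with probability at most*

$$\tau_N=3rm^r/\sqrt N.$$

*Proof.* Cancel at most $(\bar c_s-\epsilon_s)_+\binom Ns+1$ actions of order $s$. A given $s$-set lies in the view with probability $\binom ms/\binom Ns$. Sum over the canceled sets and take expectations. □

For the next two proofs, set

$$\eta=\frac{\gamma^2}{32m^{2r}}\ \text{ in part (a)},\qquad \eta=\frac{\gamma\delta^2}{10}\ \text{ in part (b)}.\tag{13}$$

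The relevant error in Lemma A.3 is then at most $\gamma/2$. For large enough $C_r$ and $C$, the hypotheses on $N$ allow Proposition A.2 to be applied with accuracy $\eta/2$. They also give

$$\frac{r^2+1}{N}\le\frac{m^2}{N}\le\frac\eta2,\qquad \frac{m^2}{N}+2m\sqrt{\frac2N}+3\tau_N\le\frac\gamma2.\tag{14}$$

*Proof of Theorem 3.1(a) and (b).* Pad the adaptive attack, apply Proposition A.2, and then apply Lemma A.3.

For the converse, run a local attack on all $N$ vertices. Each active fraction has mean at most $\epsilon_s$. Its variance is at most $r^2/N$, because actions on disjoint sets are independent. Lemma A.4 gives an adaptive attack whose view is within $\tau_N\le\gamma$. For a mixture, draw the component first. □

### A.4 Transfer to a fixed network

*Proof of Theorem 3.3.* Let $V$ be the vertex set of $G$.

*From the subgraph to the full graph.* For each $N$-set $S$, fix an optimal array $Y(S)$ for $G[S]$ and pad it. Let $P$ be the view obtained by drawing $S$ and then $m$ distinct vertices of $S$, recording their identities. Thus $\mathbb E_Pf=\mathbb E\Psi_\epsilon(G[S])$.

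Consider the latent model in which $\xi_1,\dots,\xi_N$ are independent and uniform on $V$, and all other data are constant. Extend $f$ by zero to lists with repeated vertices. Given $\xi$, let $S$ be a uniform $N$-set containing all the $\xi_i$. Define

$$Y^*_e=Y(S)_{\{\xi_i:\,i\in e\}}$$

when the $\xi_i$ with $i\in e$ are distinct, and $Y^*_e=0$ otherwise.

The first $m$ draws are distinct with probability at least $1-m^2/n$. On that event, $(S,\xi_1,\dots,\xi_m)$ is uniform among $N$-sets with a list of $m$ distinct members. Indeed, its law is invariant under permutations of $V$, which act transitively on such objects. The view of $Y^*$ is therefore within $m^2/N\le\eta/2$ of $P$.

Proposition A.2, applied to $Y^*$, shows that $P$ is within $\eta$ of a mixture of local attacks. Now apply Lemma A.3 to $P$. Put $\epsilon'=\epsilon$ in part (a) and $\epsilon'=\epsilon+\delta$ in part (b). Some local attack with budget $\epsilon'$ has expected score at least $\mathbb E\Psi_\epsilon(G[S])-\gamma/2$.

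Run this attack on $G$ itself, taking $\xi_v=v$ and fresh variables $\omega_d$. Its view has the law of the latent-model view conditioned on distinct vertices. The expected score thus falls by at most $m^2/n$. Likewise, each active fraction has mean at most $\epsilon'_s+r^2/n$ and variance at most $r^2/n$. Lemma A.4, applied on $n\ge N$ vertices, gives

$$\mathbb E\Psi_\epsilon(G[S])\le\Psi_{\epsilon'}(G)+\frac\gamma2+\frac{m^2}{N}+\tau_N.\tag{15}$$

*From the full graph to the subgraph.* Consider any $[0,1]$-valued function of $k$ distinct vertices. Its average over $S$ is unbiased for its average over $V$ and has variance at most $2k^2/N$. To see the variance bound, draw two $k$-tuples independently, either both from $S$ or both from $V$. In each case they intersect with probability at most $k^2/N$. Conditioned on being disjoint, they have the same law in the two cases.

Restrict an optimal array for $G$ to $S$. Its average score has mean $\Psi_\epsilon(G)$ and standard deviation at most $m\sqrt{2/N}$. Its active fractions satisfy the hypothesis of Lemma A.4. Trimming gives

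$$\mathbb E\big(\Psi_\epsilon(G)-\Psi_\epsilon(G[S])\big)_+\le m\sqrt{2/N}+\tau_N.\tag{16}$$

Equations (14)–(16) prove (7). They also prove (6), by the identity $\mathbb E|X|=\mathbb EX+2\mathbb E(-X)_+$. □

### A.5 Independent edges

This proof follows the pinning strategy of Blanc & Valiant (2024), with whole vertex neighborhoods in place of single observations.

*Proof of Theorem 3.2(a).* We may assume $\epsilon>0$. We may also assume $\delta^2N\ge16m^3$, since otherwise (5) exceeds 1. Put

$$J=\left\lfloor\frac{\delta^2N}{4m}\right\rfloor\ge\frac{\delta^2N}{8m},\qquad L=Jm.$$

Let $u_1,u_2,\dots$ and $v_1,\dots,v_m$ be independent uniform vertices, independent of $(A,A')$. Set the diagonal of $A'$ to zero. Let $Z_t$ consist of $u_1,\dots,u_t$ and their rows of $A'$, and define

$$h(t)=H(A'_{v_1v_2}\mid v_1,v_2,Z_t).$$

This function is nonincreasing and lies in $[0,1]$. As in (11), some $t<L$ satisfies $h(t)-h(t+m-2)\le1/J$. Set $B=\mathbb E[A'\mid Z_t]$.

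*Independence.* The rows of $v_3,\dots,v_m$ determine every sampled entry $A'_{v_iv_j}$ with $\{i,j\}\ne\{1,2\}$. Given $Z_t$, all the $v_i$, and those other entries, the entry $A'_{v_1v_2}$ therefore has entropy at least $h(t+m-2)$. The same holds for each pair.

Replace the sampled entries by conditionally independent Bernoulli variables with means $B_{v_iv_j}$. As in Lemma A.1, the divergence is at most

$$\binom m2\big(h(t)-h(t+m-2)\big)\le\frac{4m^3}{\delta^2N}.$$

The $v_i$ are distinct with the same probability, at least $1/2$, under both laws. Conditioning on this event at most doubles their distance. By Pinsker's inequality, the labeled views are within $2\sqrt2\,\delta^{-1}\sqrt{m^3/N}$.

*Budget.* Fix $u_1,\dots,u_t$. Then $Z_t$ takes at most $2^{LN}$ values. Call a value *rare* if its probability is below $4^{-LN}$. The rare values have total probability at most $2^{-LN}\le N^{-1/2}$.

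For any other value $z$, the conditional law of $A$ has density at most $4^{LN}$ relative to its unconditional law. Its divergence from that law is thus at most $LN\log4$. The unconditional law is a product, so the sum of the marginal divergences obeys the same bound. The Pinsker and Cauchy–Schwarz inequalities give

$$\frac1M\big\|\mathbb E[A\mid z]-p\big\|_1\le\sqrt{\frac{LN\log4}{2M}}\le\delta.$$

Since $\|A'-A\|_1\le\epsilon M$ almost surely, we obtain $\|B-p\|_1\le(\epsilon+\delta)M$.

The edge-oblivious attack draws $Z_t$ from a private simulation. It uses $B$ unless the value is rare, and uses $p$ otherwise. The total distance is at most $2\sqrt2\,\delta^{-1}\sqrt{m^3/N}+N^{-1/2}$, which is at most (5). □

### A.6 Lower bounds

Call a triple of vertices *odd* if it spans an odd number of edges. If its three edges are independent with means $B_1,B_2,B_3$, then

$$\mathbb P(\text{odd})=\frac12-\frac12\prod_{i=1}^3(1-2B_i)\ge\frac12-\min_i\Big|B_i-\frac12\Big|.\tag{17}$$

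*Proof of Theorem 3.2(b).* Identify three disjoint vertex sets with $\mathbb Z_{\lfloor N/3\rfloor}$. No two of the triples $(x,y,x+y)$ share a pair. For large $N$, we can fix a family $\mathcal T$ of $\lfloor\epsilon M\rfloor$ of them. The adaptive attack flips one pair in each odd member of $\mathcal T$. It has budget $\epsilon$, and its view never contains an odd member of $\mathcal T$.

Fix $B$ with $\|B-p\|_1\le1.2\,\epsilon M$. Bounding the minimum in (17) by the average, the expected number of odd members of $\mathcal T$ under $B$ is at least $|\mathcal T|/2-0.4\,\epsilon M$. Their parities are independent. By Chebyshev's inequality, at least $\epsilon M/20$ are odd with probability $1-o(1)$.

Condition on such a graph, and let $X$ count the odd members of $\mathcal T$ inside $S$. Its mean satisfies $\mu=\Omega(\epsilon m^3/N)$, so $\mu\to\infty$. The inclusion events of disjoint triples are negatively correlated. At most $N^3$ ordered pairs of members share exactly one vertex, and each such pair lies in $S$ with probability at most $(m/N)^5$. Hence

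$$\mathbb P(X=0)\le\frac{\operatorname{Var}X}{\mu^2}\le\frac1\mu+O\Big(\frac1{\epsilon^2m}\Big)=o(1).$$

The bounds are uniform in $B$, so they also hold for random $B$. □

*Proof of Theorem 3.1(c).* Let $W\equiv1/2$, and let the node features be independent and uniform on $\mathbb Z_Q$, where $Q=\lceil N/\epsilon\rceil$. Call a triple *marked* if its features sum to zero. Distinct triples are marked pairwise independently, each with probability $1/Q$.

Let $X$ count the marked triples in a view, and let $X_{\rm odd}$ count those that are odd after the attack. Then $\mu=\mathbb EX=\binom m3/Q\to\infty$ and $\operatorname{Var}X\le\mu$. Use the score

$$f=\min\{1,X_{\rm odd}/\mu\}.$$

The adaptive attack flips one pair in each odd marked triple that shares no pair with another marked triple. It does nothing if this would exceed its budget. The number of marked triples in $[N]$ has mean and variance at most $\epsilon M/3$, so the budget is exceeded with probability $o(1)$. A given marked triple shares a pair with another with conditional probability at most $3N/Q\le3\epsilon$. Thus

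$$\mathbb Ef\le3\epsilon+o(1).$$

Now take a local edge attack with budget $1/4$. Given the vertex variables $(\xi_i,\omega_i)$, the attacked edges are independent, with means $W'_{ij}$ satisfying $\mathbb E|W'_{12}-1/2|\le1/4$. Conditioning on $\{1,2,3\}$ being marked does not change the joint law of the variables at vertices 1 and 2. By (17), a marked triple is odd with probability at least $1/4$. Since $f\ge X_{\rm odd}/\mu-(X/\mu-1)_+$, we obtain

$$\mathbb Ef\ge\tfrac14-\mu^{-1/2}.$$

This bound passes to mixtures. The two expectations differ by at least $1/4-3/100-o(1)$, which eventually exceeds $1/5$. □
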